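# A Margin Bound for Recurrent Neural Networks via Greedy Rank-One Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

How well a recurrent neural network (RNN) generalizes can be bounded in terms of its margin and the norms of its weight matrices. Zhang, Lei and Dhillon proved such a bound by a PAC-Bayes argument. In this paper, we give an elementary proof of their theorem. Specifically, we place the weights in one matrix and repeatedly subtract rank-one matrices from a fixed finite list, which encodes the network as a short word. Networks with the same word have nearly the same outputs, so Hoeffding's inequality and one union bound finish the proof. The resulting bound is slightly stronger than the original: it has no logarithms of the width, depth or sample size, and it holds for all margins at once.

## 1 Introduction

A recurrent neural network applies the same transition matrix at every time step, so the spectrum of that matrix affects both training and generalization. Zhang, Lei and Dhillon [15] proposed Spectral-RNN, which keeps the singular values of the transition matrix near 1. Their main theoretical result [15, Theorem 5] bounds the classification error of any ReLU RNN by its empirical margin loss plus a term involving the spectral and Frobenius norms of its weights.

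The original proof perturbs the weights with Gaussian noise. It uses a PAC-Bayes margin theorem, a tail bound for the spectral norm of a Gaussian matrix, and a KL-divergence computation. Since the noise level depends on the learned weights, it also needs a grid of priors.

In this paper, we prove the theorem by counting. Our contributions are as follows:

- We encode a network and its margin as one word over a finite alphabet. A single greedy step both compresses and discretizes the weights, and its analysis consists of expanding a square.
- We attach to each word one set of examples, which lies between the error set and the margin-error set of every network with that word. This gives a bound for the original network, with no norm bounds fixed in advance.
- We recover [15, Theorem 5] in full, remove its factor $\ln n$ and its term $\ln(tm)$, and make it uniform in the margin. The only result we quote is Hoeffding's inequality.

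Section 2 reviews earlier work, and Section 3 introduces the encoding of matrices. Section 4 states the generalization bound and compares its proof with earlier ones. Section 5 concludes. The complete proof is in Appendix A.

## 2 Related Work

The proof in [15] adapts the feedforward analysis of Neyshabur, Bhojanapalli and Srebro [10], which builds on McAllester's PAC-Bayes margin bounds [9]. Chen, Li and Zhao [3] use Rademacher complexity and Dudley's entropy integral to obtain an RNN bound that scales with the total number of weights. For their bound in terms of Frobenius norms, they return to PAC-Bayes. Cheng, Huang and Ma [4] treat RNNs with prescribed norm bounds by Maurey sparsification and Dudley's integral. For feedforward networks, Shamir [11] recently removed the dependence on width by random compression, at the price of a slower rate in the sample size.

The closest argument to ours, and the simplest earlier one we know for a bound of this type, is due to Arora, Ge, Neyshabur and Zhang [1, Section 2.2]. They discard small singular values, round the low-rank factors, and count the resulting networks. This recovers the feedforward bound of [10] up to logarithmic factors, and we owe to them the plan of approximating in spectral norm and then counting. Wei and Ma [14, Appendix B.2] carry out such a discretization in detail. They cover the $d\times d$ Frobenius ball of radius $R$ by $\exp(O(R^2d\ln d/\epsilon^2))$ spectral balls of radius $\epsilon$. The estimate without $\ln d$ is also known. Hinrichs, Prochno and Vybíral [6] prove it through Carl's inequality, and again through nets on Stiefel manifolds. These works suggest the question: *Can the full RNN bound be proved by direct counting, with no separate stages for truncation, rounding and the choice of scale?*

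Our answer combines classical ideas. Subtracting rank-one matrices while tracking the Frobenius norm is the method of the Frieze–Kannan cut decomposition [5], and is a form of matching pursuit [8]. Estimating a spectral norm on a net of the sphere is standard [13, Chapter 4]. A union bound weighted by description length is Occam's razor [2], and enclosing many sets in one fixed set is one-sided bracketing [12]. Our perturbation estimate is a variant of [15, Lemma 2], and we prove it from scratch. What we contribute is the short proof assembled from these ideas.

## 3 Rank-One Encoding

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm.

The SVD expresses a matrix as a sum of rank-one terms whose directions and coefficients vary continuously. If a constant spectral error is allowed, the directions can come from a fixed finite set and every coefficient can equal 1.

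**Lemma 1.** *For every $d\ge1$ there is a set $\mathcal U\subset\mathbb R^{d\times d}$ with $|\mathcal U|\le 81^d$ and the following property. For every $A\in\mathbb R^{d\times d}$ there are $U_1,\dots,U_k\in\mathcal U$, not necessarily distinct, such that*

$$0\le k\le\|A\|_F^2\qquad\text{and}\qquad \|A-(U_1+\dots+U_k)\|\le2 .$$

The proof is in Appendix A.1. To reach accuracy $2/q$, we apply the lemma to $qA$. The word $U_1\cdots U_k$ may then be longer, but the alphabet $\mathcal U$ stays the same. Each rounding error remains in the residual, where later steps can correct it. This is why no logarithmic factor arises.

## 4 Theoretical Analysis

### 4.1 Generalization bound for RNN

We work in the setting of [15]. Fix a depth $t\ge1$, a width $n\ge2$ and a number $B>0$. An example consists of a label $y\in\{1,\dots,n\}$ and an input $x=(x^{(0)},\dots,x^{(t-1)})$, where $x^{(i)}\in\mathbb R^n$ and $\|x^{(i)}\|\le B$. A network $w=(W,M,Y)$ is a triple of $n\times n$ matrices, and computes

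$$h^{(0)}=0,\qquad h^{(i)}=\sigma\big(Wh^{(i-1)}+Mx^{(i-1)}\big),\qquad f_w(x)=Yh^{(t)},$$

where $\sigma$ is the coordinatewise ReLU. Let $\mathcal D$ be any distribution on examples, and let $\hat{\mathcal D}$ be the empirical distribution of $m$ independent draws from $\mathcal D$.

**Definition 1.** *For $\gamma\ge0$, the margin-error set of $w$ is the closed set of examples*

$$E(w,\gamma)=\Big\{(x,y): f_w(x)[y]\le\gamma+\max_{j\ne y}f_w(x)[j]\Big\}.$$

*The expected and empirical margin losses are $L_\gamma(f_w)=\mathcal D(E(w,\gamma))$ and $\hat L_\gamma(f_w)=\hat{\mathcal D}(E(w,\gamma))$.*

If $M=0$ or $Y=0$, then $f_w=0$ and all these losses equal 1. We therefore assume $M,Y\neq0$, and set

$$H(w)=Bt\max\{\|W\|,1\}^{t-1}\|M\|\|Y\|,\qquad S(w)=t^2\|W\|_F^2+\frac{\|M\|_F^2}{\|M\|^2}+\frac{\|Y\|_F^2}{\|Y\|^2}.$$

**Theorem 1.** *Let $0<\delta<1$. With probability at least $1-\delta$ over the sample, every network $w$ and every $\gamma>0$ satisfy*

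$$L_0(f_w)\le\hat L_\gamma(f_w)+\sqrt{\frac{10^5\,n\,H(w)^2S(w)/\gamma^2+\ln(1/\delta)}{2m}}. \tag{1}$$

The complexity term of [15] is exactly $B(w)=n\ln(n)\,H(w)^2S(w)/\gamma^2$. Since $\ln n>1/2$ and $tm\ge1$, inequality (1) implies

$$L_0(f_w)\le\hat L_\gamma(f_w)+\mathcal O\left(\sqrt{\frac{B(w)+\ln\frac{tm}{\delta}}{m}}\right),$$

which is [15, Theorem 5]. The consequence for Spectral-RNN [15, Corollary 1] loses its logarithms as well.

**Corollary 1.** *On the event of Theorem 1, if $r\ge0$ and $\|W\|\le1+r$, then*

$$L_0(f_w)\le\hat L_\gamma(f_w)+\mathcal O\left(\sqrt{\frac{B^2t^4n^2(1+r)^{2t}\|M\|^2\|Y\|^2/\gamma^2+\ln(1/\delta)}{m}}\right).$$

To prove Theorem 1, we apply Lemma 1 to one matrix that holds all the weights. Call $w$ *normalized* if $\|M\|=\|Y\|=1$. For such $w$, define the block diagonal matrix

$$A(w)=\operatorname{diag}(tW,M,Y)\in\mathbb R^{3n\times3n},\qquad\text{so that}\qquad\|A(w)\|_F^2=S(w)\ge2 .$$

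The Frobenius norm of this matrix controls the length of the word. Distances in its spectral norm control the outputs, as the next lemma shows.

**Lemma 2.** *Let $w,w'$ be normalized and let $x$ be an input. Then $\|f_w(x)\|\le H(w)$. If $\|A(w)-A(w')\|\le\eta\le1$, then*

$$\|f_w(x)-f_{w'}(x)\|\le7\eta H(w).$$

**Remark.** The proof uses only that $\sigma$ is 1-Lipschitz and positively homogeneous, so it also covers the leaky ReLU. As in the proof in [15], margins are measured on the outputs $Yh^{(t)}$. The bound also holds for margins of softmax probabilities $p$. Indeed, softmax leaves $L_0$ unchanged, and it cannot decrease $\hat L_\gamma$, because $f_w(x)[y]\le\gamma+f_w(x)[j]$ implies $p_y-p_j\le(1-e^{-\gamma})p_y\le\gamma$.

### 4.2 Comparison with earlier proofs

Each of the arguments in Table 1 needs a perturbation estimate such as Lemma 2. The table lists what each needs in addition.

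| | PAC-Bayes [15] | SVD compression [1, 14] | This paper |
|---|---|---|---|
| Treatment of weights | Gaussian noise, matrix tail bound, KL divergence | Truncate the SVD, then discretize both factors and control that error | One repeated subtraction |
| Probabilistic tool in [15], [1] and here | PAC-Bayes theorem and its margin derandomization | Concentration and a union bound | Hoeffding's inequality and a union bound |
| Dependence on the learned norms | A grid of priors | Cover and precision depend on the norm bounds | One alphabet, with the scale written in the word |
| Resulting bound | RNN, with $\ln n$ and $\ln(tm)$ | Feedforward, up to logarithmic factors | RNN, without these logarithms |

Table 1: Ingredients of the three arguments.

## 5 Conclusions

We have derived the RNN margin bound of [15] from a greedy encoding, a perturbation estimate and Hoeffding's inequality. The proof gives each factor of the bound a meaning: a network with margin $\gamma$ is described by $O(H(w)^2S(w)/\gamma^2)$ letters, and each letter costs $O(n)$ bits. We have not optimized the numerical constant. The argument does not address whether the polynomial dependence on $n$ and $t$ can be reduced.

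## Appendix A Proofs

### A.1 Proof of Lemma 1

*Proof.* Let $N$ be a maximal set of unit vectors in $\mathbb R^d$ with pairwise distances greater than $1/4$. The balls of radius $1/8$ around its points are disjoint and lie in a ball of radius $9/8$, so $|N|\le9^d$. By maximality, every unit vector is within $1/4$ of a point of $N$. Let $\mathcal U=\{uv^\top:u,v\in N\}$.

Suppose a matrix $R$ has $\|R\|>2$. Choose unit vectors $a,b$ with $a^\top Rb=\|R\|$, and choose $u,v\in N$ within $1/4$ of $a,b$ respectively. Then

$$u^\top Rv=a^\top Rb+(u-a)^\top Rb+u^\top R(v-b)\ge\tfrac12\|R\|>1,$$

and hence

$$\|R-uv^\top\|_F^2=\|R\|_F^2-2u^\top Rv+1<\|R\|_F^2-1 .$$

Start from $R=A$ and repeat this subtraction while $\|R\|>2$. Since $\|R\|_F^2$ is never negative, the process stops after at most $\|A\|_F^2$ steps. □

### A.2 Proof of Lemma 2

*Proof.* Let $\rho=\max\{\|W\|,1\}$. From $\|h^{(i)}\|\le\rho\|h^{(i-1)}\|+B$ we get $\|h^{(i)}\|\le Bi\rho^{i-1}$. Thus $\|f_w(x)\|\le\|h^{(t)}\|\le H(w)$.

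The hypothesis on $w'=(W',M',Y')$ says that $t\|W-W'\|$, $\|M-M'\|$ and $\|Y-Y'\|$ are all at most $\eta$. In particular, $\|W'\|\le\bar\rho:=(1+1/t)\rho$. Let $\Delta_i$ be the distance between the $i$th hidden states of the two networks, so that $\Delta_0=0$. As $\sigma$ is 1-Lipschitz, for $1\le i\le t$ we have

$$\Delta_i\le\|W'\|\Delta_{i-1}+\frac{\eta}{t}\|h^{(i-1)}\|+\eta B\le\bar\rho\,\Delta_{i-1}+2\eta B\bar\rho^{\,i-1}.$$

Therefore $\Delta_t\le2\eta Bt\bar\rho^{\,t-1}\le2e\eta H(w)$, and

$$\|f_w(x)-f_{w'}(x)\|\le\|Y'\|\Delta_t+\eta\|h^{(t)}\|\le(2e+1)\eta H(w)\le7\eta H(w).\qquad\square$$

### A.3 Proof of Theorem 1

We use Hoeffding's inequality [7] in the following form. For a fixed measurable set $E$ and $\epsilon>0$, the probability that $\mathcal D(E)>\hat{\mathcal D}(E)+\epsilon$ is at most $e^{-2m\epsilon^2}$.

*Proof.* Divide $M$ by $\|M\|$, $Y$ by $\|Y\|$, and $\gamma$ by $\|M\|\|Y\|$. By homogeneity of $\sigma$, this scales $f_w$ and $\gamma$ by the same factor, and no term of (1) changes. So we may take $w$ to be normalized. If $\gamma\ge2H(w)$, then $\hat L_\gamma(f_w)=1$ by Lemma 2, and (1) is trivial. From now on, a *pair* $(w,\gamma)$ consists of a normalized $w$ and a margin $0<\gamma<2H(w)$.

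**Words.** Take $\mathcal U$ from Lemma 1 with $d=3n$, and add one letter $*$. This alphabet has size $K\le81^{3n}+1$, so $\ln(2K)\le14n$. Given a pair $(w,\gamma)$, set

$$q=\lceil56H(w)/\gamma\rceil,\qquad\text{so that}\qquad 28<q\le58H(w)/\gamma .$$

Fix a sequence $U_1,\dots,U_k$ given by Lemma 1 for the matrix $qA(w)$. The *word* of the pair is $q$ copies of $*$ followed by $U_1\cdots U_k$. Its length satisfies

$$\ell\le q+q^2S(w)\le2\cdot58^2\,H(w)^2S(w)/\gamma^2. \tag{2}$$

**One set for each word.** For a nonempty word $s$, let $E_s$ be the intersection of the sets $E(w',\gamma')$ over all pairs $(w',\gamma')$ with word $s$. If there is no such pair, $E_s$ is the set of all examples. Each $E_s$ is closed, hence measurable, and does not depend on the sample. We claim that every pair $(w,\gamma)$ with word $s$ satisfies

$$E(w,0)\subseteq E_s\subseteq E(w,\gamma). \tag{3}$$

The second inclusion holds by definition. For the first, let $(w',\gamma')$ be any pair with word $s$. The two pairs have the same $q$, and both $qA(w)$ and $qA(w')$ are within 2 of the same matrix $U_1+\dots+U_k$. Hence $\|A(w)-A(w')\|\le4/q\le1$. Lemma 2, with $w$ and $w'$ exchanged, gives for every input $x$

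$$\|f_w(x)-f_{w'}(x)\|\le28H(w')/q\le\gamma'/2 .$$

Each output coordinate thus moves by at most $\gamma'/2$, so $E(w,0)\subseteq E(w',\gamma')$. This proves (3).

**Union bound.** By Hoeffding's inequality, a given word $s$ of length $\ell$ violates

$$\mathcal D(E_s)\le\hat{\mathcal D}(E_s)+\sqrt{\frac{\ell\ln(2K)+\ln(1/\delta)}{2m}} \tag{4}$$

with probability at most $\delta(2K)^{-\ell}$. There are $K^\ell$ words of length $\ell$, and $\sum_{\ell\ge1}\delta2^{-\ell}=\delta$. So with probability at least $1-\delta$, inequality (4) holds for all nonempty words.

On this event, apply (4) to the word $s$ of any pair $(w,\gamma)$. By (3), we have $L_0(f_w)\le\mathcal D(E_s)$ and $\hat{\mathcal D}(E_s)\le\hat L_\gamma(f_w)$. By (2) and $14\cdot2\cdot58^2<10^5$, we have $\ell\ln(2K)\le10^5\,nH(w)^2S(w)/\gamma^2$. This gives (1). □

### A.4 Proof of Corollary 1

*Proof.* Every $n\times n$ matrix $Z$ satisfies $\|Z\|_F^2\le n\|Z\|^2$. Hence $S(w)\le t^2n(1+r)^2+2n\le3t^2n(1+r)^2$. Also $H(w)\le Bt(1+r)^{t-1}\|M\|\|Y\|$. Substituting both estimates in (1) gives the result. □
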